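# A Short Proof of the Necessary and Sufficient Constraint Qualification for Surrogate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a feasible system in locally convex spaces, given by a closed convex set and a continuous cone-convex constraint. Suzuki and Kuroiwa proved that surrogate duality holds for every upper semicontinuous quasiconvex objective exactly when a certain union of cones is weak\*-closed. Their proof rests on three earlier theorems about epigraphs of conjugate functions. We give a short proof from the Hahn–Banach theorem which uses none of the three. The cones are read as families of affine functions, and their closures are found by computing two pointwise suprema. The same computation proves the companion theorem on surrogate min-max duality, without subdifferential calculus.

**Keywords** surrogate duality · constraint qualification · quasiconvex functions · affine minorants

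**Mathematics Subject Classification** 90C26 · 90C46 · 26B25

## 1 Introduction

A constraint qualification is a condition on the constraints of an optimization problem which guarantees duality for a whole class of objectives. The Slater condition is the classical example, but it is only sufficient. For Lagrange duality, conditions that are also necessary take the form of the closedness of a cone; see [1, 2].

In surrogate duality, a multiplier merges the constraints into one scalar inequality and leaves the objective unchanged. The method has a long history in integer and quasiconvex programming [3–6]. For feasible cone-convex systems, Suzuki and Kuroiwa [7] found a closedness condition, S-CCCQ, which is equivalent to surrogate duality for all upper semicontinuous (usc) quasiconvex objectives. They also gave a pointwise condition, S-BCQ, for surrogate min-max duality. Robust versions followed in [8]. The proof in [7] combines a formula for the conjugate of a sum [9], a set containment characterization [10], and a dual description of the feasible set [1]. Dinh, Goberna and Volle [11] later gave a concise derivation of results of the last two kinds, using the conjugation rules for sums and for suprema.

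In this paper, we prove both theorems of [7] directly from separation, for a feasible system with a closed convex set constraint and a continuous cone-convex map. The earlier arguments assemble the cones in stages and need a theorem to identify the closure at each stage. We compute the pointwise supremum of each cone first, which needs no conjugate calculus, and take the closure only at the end. That last step is a classical fact about families of affine functions [12], and we include its brief proof. The passage between linear and quasiconvex objectives is taken from [7].

Section 2 fixes the notation and lists the separation facts we use. Sections 3 and 4 treat surrogate duality and surrogate min-max duality. Section 5 compares the argument with earlier ones.

## 2 Preliminaries

Let $X$ and $Y$ be real locally convex Hausdorff spaces with duals $X^*$ and $Y^*$. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$, and $h^*(x^*):=\sup_x\{\langle x^*,x\rangle-h(x)\}$ for the conjugate of $h$. The indicator $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere, and $\operatorname{cone}D:=\{td\mid t\ge0,\ d\in D\}$. If $f:X\to\overline{\mathbb R}$ is usc and quasiconvex, then $\{x\mid f(x)<m\}$ is open and convex for every $m\in\overline{\mathbb R}$.

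For a nonempty closed convex cone $K\subset Y$, put $K^+:=\{\lambda\in Y^*\mid\lambda\ge0\text{ on }K\}$. A map $g:X\to Y$ is $K$-convex when
$$(1-t)g(x)+tg(x')-g((1-t)x+tx')\in K\qquad(x,x'\in X,\ 0\le t\le1).$$
In that case $\lambda\circ g$ is convex for each $\lambda\in K^+$.

We identify $(x^*,\alpha)\in X^*\times\mathbb R$ with the function $x\mapsto\langle x^*,x\rangle-\alpha$. Thus $X^*\times\mathbb R$ becomes the space $\operatorname{Aff}(X)$ of continuous affine functions, whose elements we denote by $a,b,c$. The $w^*$-topology becomes the topology of pointwise convergence, and $\operatorname{cl}$ denotes closure in it. The definition of the conjugate now reads
$$\operatorname{epi}h^*=\{a\mid a\le h\}.$$
The continuous linear functionals on $\operatorname{Aff}(X)$ are the maps $\ell(x^*,\alpha)=\langle x^*,z\rangle-t\alpha$ with $(z,t)\in X\times\mathbb R$. Here $t=\ell(\mathbf 1)$, where $\mathbf 1$ is the constant function. Hence, if $\ell(\mathbf 1)>0$, then $\ell(a)=t\,a(z/t)$ is a positive multiple of an evaluation.

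We use the two standard forms of the Hahn–Banach separation theorem [13, Theorem 3.4].

**(S1)** If $U\subset X$ is open and convex, and is disjoint from a nonempty convex set $D$, then some $a$ satisfies $a\le0$ on $D$ and $a>0$ on $U$. (For $U=\emptyset$, take $a=0$.)

**(S2)** In a locally convex space, if $p$ lies outside a nonempty closed convex set $D$, then $\ell(p)>\sup_D\ell$ for some continuous linear functional $\ell$.

For a nonempty $P\subset\operatorname{Aff}(X)$, let $\sup P$ be the function $x\mapsto\sup_{a\in P}a(x)$. Two textbook consequences of (S2) are
$$y\in-K\iff\langle\lambda,y\rangle\le0\ \text{ for all }\lambda\in K^+,\tag{1}$$
$$h=\sup\{a\mid a\le h\}\qquad\text{for }h\in\Gamma_0(X);\tag{2}$$
for the latter, see [14, Chapter I, Proposition 3.1]. Section 3 needs only the two immediate cases of (2). If $h$ is real-valued and $r<h(z)$, a hyperplane strictly separating $(z,r)$ from $\operatorname{epi}h$ cannot be vertical, so it is the graph of a minorant $a$ with $a(z)>r$. If $h=\delta_D$, use $a=0$ and the positive multiples of affine functions separating outside points from $D$.

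## 3 Constraint Qualification for Surrogate Duality

From now on, $C\subset X$ is closed and convex, $K\subset Y$ is a nonempty closed convex cone, $g:X\to Y$ is continuous and $K$-convex, and $A:=C\cap g^{-1}(-K)\ne\emptyset$. This is the setting of [7], where the hypothesis on $C$ is left implicit; see Section 5. For $\lambda\in K^+$, put
$$B_\lambda:=\{x\in C\mid\lambda\circ g(x)\le0\},\qquad M_\lambda:=\operatorname{cone}\operatorname{epi}(\lambda\circ g)^*+\operatorname{epi}\delta_C^*.$$
By (1), $A=\bigcap_{\lambda\in K^+}B_\lambda$.

**Definition 3.1** [7] The condition S-CCCQ requires the set $\bigcup_{\lambda\in K^+}\operatorname{cl}M_\lambda$ to be $w^*$-closed.

Our only auxiliary result is the following set form of the Fenchel–Moreau theorem.

**Proposition 3.1** *Let $P\subset\operatorname{Aff}(X)$ be nonempty and convex, with $a-r\in P$ whenever $a\in P$ and $r\ge0$. If $\sup P$ is finite at some point $x_0$, then*
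$$\operatorname{cl}P=\{b\mid b\le\sup P\}.$$

*Proof* The right side is closed and contains $P$. Let $b\notin\operatorname{cl}P$. By (S2), there is $\ell$ with
$$\ell(b)>\sup_{a\in P}\ell(a).$$
Since $\ell(a-r)$ stays bounded above as $r\to+\infty$, we have $\ell(\mathbf 1)\ge0$. Add to $\ell$ the functional $a\mapsto\varepsilon a(x_0)$. For small $\varepsilon>0$ the strict inequality persists, because $(\sup P)(x_0)$ is finite. Now $\ell(\mathbf 1)>0$, so $\ell$ is a positive multiple of the evaluation at some point $z$. Therefore $b(z)>(\sup P)(z)$. □

We can now prove the main theorem.

**Theorem 3.1** [7] *Under the assumptions of this section, these three statements are equivalent:*

*(i) S-CCCQ holds;*

*(ii) each usc quasiconvex $f:X\to\overline{\mathbb R}$ admits $\lambda\in K^+$ with $\inf_Af=\inf_{B_\lambda}f$;*

*(iii) each $v\in X^*$ admits $\lambda\in K^+$ with $\inf_Av=\inf_{B_\lambda}v$.*

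*Proof* Let $M:=\bigcup_{\lambda\in K^+}M_\lambda$. In terms of affine functions,
$$\begin{aligned}
M_\lambda&=\{ta+c\mid t\ge0,\ a\le\lambda\circ g,\ c\le\delta_C\},\\
M&=\{a+c\mid\lambda\in K^+,\ a\le\lambda\circ g,\ c\le\delta_C\},
\end{aligned}$$
where in the second line $t$ has been absorbed into $\lambda$. The set $M_\lambda$ is a sum of two convex cones, and $M$ is convex because $\lambda\circ g$ is linear in $\lambda$. Both are stable under subtracting nonnegative constants. By (2),
$$\sup M_\lambda=\sup_{t\ge0}t\,(\lambda\circ g)+\delta_C=\delta_{B_\lambda},\qquad\sup M=\sup_{\lambda\in K^+}\delta_{B_\lambda}=\delta_A.$$
These functions vanish on $A\neq\emptyset$, so Proposition 3.1 gives
$$\operatorname{cl}M_\lambda=\{a\mid a\le0\text{ on }B_\lambda\},\qquad\operatorname{cl}M=\{a\mid a\le0\text{ on }A\}.\tag{3}$$
The set $\bigcup_\lambda\operatorname{cl}M_\lambda$ lies between $M$ and $\operatorname{cl}M$, so it is closed exactly when it contains $\operatorname{cl}M$. By (3), statement (i) is thus equivalent to

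**(H)** *every $a\in\operatorname{Aff}(X)$ which is nonpositive on $A$ is nonpositive on some $B_\lambda$.*

(H) ⇒ (ii). The set $U:=\{x\mid f(x)<\inf_Af\}$ is open, convex and disjoint from $A$. By (S1), some $a$ is nonpositive on $A$ and positive on $U$. By (H), it is nonpositive on some $B_\lambda$. Then $B_\lambda\cap U=\emptyset$, that is, $\inf_{B_\lambda}f\ge\inf_Af$. Equality holds because $A\subset B_\lambda$.

(ii) ⇒ (iii). Every $v\in X^*$ is usc and quasiconvex.

(iii) ⇒ (H). Let $a=x^*-\alpha$ be nonpositive on $A$. Applying (iii) to $v=-x^*$ gives $\lambda$ with $\sup_{B_\lambda}a=\sup_Aa\le0$. □

**Remark 3.1** The proof covers the values $\inf_Af=\pm\infty$. The continuity of $g$ was used only to obtain (2) for $\lambda\circ g$. Hence it suffices, here and in Section 4, that $\lambda\circ g$ be lower semicontinuous for every $\lambda\in K^+$.

## 4 Constraint Qualification for Surrogate Min-Max Duality

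The second theorem of [7] is obtained by restricting (H) to the affine functions that vanish at a given point. For $x_0\in A$, let
$$N_A(x_0):=\{x^*\in X^*\mid\langle x^*,x-x_0\rangle\le0\text{ for all }x\in A\}.$$

**Definition 4.1** [7] The condition S-BCQ at $x_0\in A$ is the equality
$$N_A(x_0)=\bigcup_{\lambda\in K^+}\{x^*\in X^*\mid(x^*,\langle x^*,x_0\rangle)\in\operatorname{cl}M_\lambda\}.$$

**Theorem 4.1** [7] *Under the assumptions of Section 3, these three statements are equivalent for each $x_0\in A$:*

*(i) S-BCQ holds at $x_0$;*

*(ii) whenever $f\in\Gamma_0(X)$ is finite somewhere on $A$ and $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is $w^*$-closed, $x_0$ minimizes $f$ on $A$ if and only if it minimizes $f$ on $B_\lambda$ for some $\lambda\in K^+$;*

*(iii) for each $v\in X^*$, $x_0$ minimizes $v$ on $A$ if and only if it minimizes $v$ on $B_\lambda$ for some $\lambda\in K^+$.*

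*Proof* The pairs $(x^*,\langle x^*,x_0\rangle)$ are exactly the affine functions vanishing at $x_0$. By (3) and $A\subset B_\lambda$, statement (i) is equivalent to

**(H₀)** *every $a$ with $a(x_0)=0$ which is nonpositive on $A$ is nonpositive on some $B_\lambda$.*

The "if" parts of (ii) and (iii) always hold, since $x_0\in A\subset B_\lambda$.

(H₀) ⇒ (ii). Let $x_0$ minimize $f$ on $A$, so that $m:=f(x_0)$ is finite. The set $A$ is closed and convex, so by (2) the set $P:=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ has $\sup P=f+\delta_A\ge m$, with equality at $x_0$. Proposition 3.1 applies, and since $P$ is closed, the constant function $m$ belongs to $P$. Thus $m=b+a$ with $b\le f$ and $a\le0$ on $A$, whence
$$f\ge m-a\quad\text{on }X.$$
At $x_0$ this gives $a(x_0)\ge0$, so $a(x_0)=0$. By (H₀), $a\le0$ on some $B_\lambda$, and there $f\ge m$.

(ii) ⇒ (iii). The affine minorants of $v\in X^*$ are the functions $v-r$ with $r\ge0$. So $\operatorname{epi}v^*+\operatorname{epi}\delta_A^*=v+\operatorname{epi}\delta_A^*$ is closed, and (ii) applies to $v$.

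(iii) ⇒ (H₀). Let $a=x^*-\alpha$ be nonpositive on $A$ with $a(x_0)=0$. Then $x_0$ minimizes $-x^*$ on $A$, hence on some $B_\lambda$. On that set, $a\le a(x_0)=0$. □

## 5 Comparisons of Proofs

Besides separation, the proof of Theorem 3.1 in [7] quotes three results:

(a) the sum formula $\operatorname{epi}(h_1+h_2)^*=\operatorname{cl}(\operatorname{epi}h_1^*+\operatorname{epi}h_2^*)$, for $h_1,h_2\in\Gamma_0(X)$ whose domains meet [9];

(b) the set containment formula $\operatorname{epi}\delta^*_{\{h\le0\}}=\operatorname{cl}\operatorname{cone}\operatorname{epi}h^*$, for continuous convex $h$ with $\{h\le0\}\ne\emptyset$ [10];

(c) the formula $\operatorname{epi}\delta_A^*=\operatorname{cl}\big(\bigcup_{\lambda\in K^+}\operatorname{epi}(\lambda\circ g)^*+\operatorname{epi}\delta_C^*\big)$ [1, Lemma 3.1].

These are combined through a chain of inclusions to give [7, Proposition 3.1], which is equivalent to (3). For Theorem 4.1, the proof in [7] also uses the optimality condition $0\in\partial f(x_0)+N_A(x_0)$, which rests on a subdifferential sum rule. We assume none of these results, and we do not reprove them one at a time. Formulas (a) and (b) are not needed as intermediate steps, because both halves of (3) follow at once from the two suprema.

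The closest treatment of (3) known to us is [11, Lemmas 4.1 and 4.2], for systems of convex inequalities. It already writes an indicator as the supremum of positive multiples of the constraints. It then quotes the conjugation rule for suprema, brings in $C$ by (a), and merges the two closures. For linear constraints, [15, Lemmas 5 and 7] separates directly in $X^*\times\mathbb R$, treats vertical hyperplanes as a separate case through recession cones, and again brings in $C$ by (a). In Section 3, the set $C$ costs one summand in a supremum, and there is no case distinction.

The individual tools are not new. Proposition 3.1 is equivalent to the conjugation rule for suprema, and belongs to the Minkowski duality between functions and their sets of minorants [12]. Tilting a vertical hyperplane is the usual device in proofs of the Fenchel–Moreau theorem. The separation of a strict sublevel set from $A$, and the use of linear objectives for the converse, are due in this context to Suzuki and Kuroiwa. Our contribution is the direct route to (3), together with the proof of Theorem 4.1 by the same means.

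Finally, assuming $C$ closed and convex does not weaken the theorem. The use of (a) in [7] already requires it, and the theorem is false for a convex set $C$ that is not closed. To see this, take $X=\mathbb R^3$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $g(x)=(x_2,x_3)$ and
$$C=\{x\mid x_3>0\}\cup\{x\mid x_3=0,\ x_2\ge x_1^2\}.$$
Then $A=\{0\}$. Each $M_\lambda=\{(0,t\lambda_1,t\lambda_2-s)\mid s,t\ge0\}\times\mathbb R_+$ is closed, and so is their union $(\{0\}\times\mathbb R_+\times\mathbb R)\times\mathbb R_+$. Hence S-CCCQ holds. However, $B_\lambda$ contains $(1,1,0)$ if $\lambda_1=0$, and $(1,-\lambda_2/\lambda_1,1)$ if $\lambda_1>0$. So statement (iii) of Theorem 3.1 fails for $v(x)=-x_1$.

## 6 Conclusion

For a feasible system with $C$ closed and convex and $g$ continuous and $K$-convex, we have derived both theorems of Suzuki and Kuroiwa from separation and a computation of pointwise suprema. The proof displays the geometric meaning of S-CCCQ: every closed half-space containing the feasible set contains one of its surrogate relaxations. Table 1 lists what each step requires.

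| step | proof in [7] | present proof |
|---|---|---|
| closure of $M_\lambda$ | sum formula and set containment | Proposition 3.1 |
| closure of $\bigcup_\lambda M_\lambda$ | Lemma 3.1 of [1] | Proposition 3.1 |
| quasiconvex objectives | (S1) | (S1) |
| min-max duality | subdifferential sum rule | Proposition 3.1 |

**Table 1**
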